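\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\U}{{\mathcal U}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Sharp Cost of an Unknown Scalar Control Coefficient for the Unstable Heat Equation and Other Infinite-Dimensional Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much disturbance attenuation is lost when the constant scalar control coefficient $b$ of an otherwise known linear system is unknown. The plant is any well-posed system whose transfer function has a left coprime factorization; for real signals we add a condition on its decay along the real axis. We design an adaptive output feedback that has finite $L^2$ gain for every $b\neq0$ and uses neither the sign of $b$ nor a bound on it. Let $\Gamma(K)$ be the least gain, from input and measurement disturbances to the delivered input $bu$ and the output, that a deterministic causal controller can guarantee for $1/K\le|b|\le1$. We compute $\Gamma(K)$ up to factors independent of $K$ and show that our feedback attains it. For a benchmark heat equation with unstable eigenvalue $\lambda$ and a sensor at the actuator, we obtain the exact asymptotics $\Gamma(K)\sim(2\lambda\log K/\log\log K)^{1/2}$. With a sensor at the far end only, $\Gamma(K)$ has order $(\log K)^{2/9}\exp\{(\lambda\log K)^{1/3}\}$. In both cases the scheme can also be tuned to give exponential input-to-state stability at any prescribed rate for all $b\ne0$.
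\end{abstract}

\section{Introduction}

The strength with which an actuator acts on a distributed plant is often poorly known. Feng and Du \cite{FD} studied this difficulty on the following heat system, to which we have added an input disturbance $d_1$ and a measurement noise $d_2$:
\begin{equation}\label{heat}
\left\{\begin{array}{l}
w_t(x,t)=w_{xx}(x,t),\quad x\in(0,1),\ t>0,\\[1mm]
w_x(0,t)=-qw(0,t),\quad w_x(1,t)=bu(t)+d_1(t),\quad q>0,\\[1mm]
y(t)=(w(0,t),w(1,t))+d_2(t).
\end{array}\right.
\end{equation}
The constant $b\neq0$ is unknown. The system has one unstable eigenvalue $\lambda$, given by $\sqrt\lambda\tanh\sqrt\lambda=q$. The design in \cite{FD} rests on two ideas. One estimates $1/b$ instead of $b$, and one writes the control as $u=\zeta u_0$, where $\zeta$ is this estimate and $u_0$ comes from a stabilizer that contains neither $b$ nor $\zeta$. If the sign of $b$ is known and $d=(d_1,d_2)=0$, the state then tends to zero. The proof uses the sensor at the actuator, and it gives no decay rate and no bound on the effect of disturbances.

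This leaves a basic question. For a given plant, how much performance must be lost because $b$ is unknown, and which controller loses no more? We answer it for the plants
\begin{equation}\label{plant}
y=G(bu+d_1)+d_2,
\end{equation}
where $G$ is a known well-posed transfer function and $b$ is an unknown scalar. A \emph{controller} is any deterministic causal map $u=\Cc(y)$ between spaces of locally square integrable signals. It may be nonlinear, time-varying and infinite-dimensional. Its gain $\gamma_b(\Cc)$ is the infimum of the numbers $\gamma$ for which there is a constant $\beta$ such that all closed-loop solutions satisfy
\begin{equation}\label{gain}
\|(bu,y)\|_{L^2(0,t)}\le\gamma\|d\|_{L^2(0,t)}+\beta,\qquad t\ge0 .
\end{equation}
Since \eqref{gain} measures the input $bu$ that is actually delivered, the best gain for a known $b$ does not depend on $b$. Hence any growth of
\begin{equation}\label{Gamma}
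\Gamma(K)=\inf_{\Cc}\ \sup_{1/K\le|b|\le1}\gamma_b(\Cc),\qquad K\ge1,
\end{equation}
is due to ignorance of $b$ alone. The upper bound $1$ in \eqref{Gamma} is only a choice of units for $u$.

The answer involves two norms of $G$:
\begin{equation}\label{mum}
\mu(k)=\sup_{\re s\ge k}\|G(s)\|,\qquad m(T)=1+\|G\|_{L^2(0,T)\to L^2(0,T)} .
\end{equation}
We assume that $G$ has a left coprime factorization and, if the signals are real, that $\|G(k)\|$ is comparable to $\mu(k)$. We then prove that
\begin{equation}\label{law}
\Gamma(K)\asymp\inf_{k\ge2\alpha}\left[\frac1{\mu(k)}+m\Big(\frac{\log K}{k}\Big)\right],
\end{equation}
where $\alpha$ is a constant of the plant. The two terms have a simple meaning. The controller must increase its input until it sees a response. If it does so at the rate $e^{kt}$, a strong actuator has delivered $1/\mu(k)$ times the noise level by the time the response is visible. A weak actuator stays ineffective for the time $k^{-1}\log K$, during which the plant runs in open loop. The main work is to show that no disturbance can make these two losses multiply or accumulate.

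The table lists what we obtain for \eqref{heat} and for the anti-stable wave equation of Section \ref{Ex}. In each row $\lambda>0$ is the open-loop growth rate and $K\to\infty$. In the first row the leading constant is exact.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Plant & Measurement & Optimal gain\\ \hline
heat & at the actuator, or at both ends & $\Gamma(K)\sim(2\lambda\log K/\log\log K)^{1/2}$\\
heat & at the far end & $\Gamma(K)\asymp(\log K)^{2/9}\exp\{(\lambda\log K)^{1/3}\}$\\
wave & velocity at the actuator & $\Gamma(K)\asymp1$\\
wave & velocity at the far end & $\Gamma(K)\asymp\exp\{(\lambda\log K)^{1/2}\}$\\ \hline
\end{tabular}
\end{center}
All lower bounds use only the two values $b=1$ and $b=1/K$. Thus knowing the sign of $b$ would change none of these results.

Adaptive stabilization with an unknown sign goes back to Nussbaum \cite{Nus}, and switching stabilizers for infinite-dimensional systems were constructed by Logemann and M{\aa}rtensson \cite{LM}. Adaptive backstepping for parabolic equations is developed in \cite{SK}. Karafyllis, Krstic and Chrysafi \cite{KKC} identify the control coefficient of a reaction--diffusion equation in finite time from the full state. These works do not address the best achievable disturbance gain.

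Gain bounds for adaptive control have been studied mainly in discrete time and finite dimension, for instance by Vinnicombe \cite{Vin}, Buchstaller and French \cite{BF}, and Kjellqvist and Rantzer \cite{KR}. Rantzer \cite{Ran} treats an input vector of unknown magnitude by randomized state feedback and certifies a gain that grows polynomially with the range of magnitudes. Ho \cite{Ho} finds the exact peak gain of a scalar system with an unknown pole. Closest in method is Carruth \cite{Car}, who obtains bounded multiplicative regret on a finite horizon for a scalar stochastic equation with unknown $b$, by trying geometrically increasing inputs until the measured state responds. Our design combines such probing with the two ideas of \cite{FD} and with the classical rule of abandoning a controller when an a priori bound fails \cite{FB}. As far as we know, the growth of $\Gamma(K)$ had not been determined even for $\dot x=\lambda x+bu$.

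The observer is built in Section \ref{Obs} and the stabilizer in Section \ref{Stab}. Section \ref{Opt} states the optimality results. The three theorems are proved in Sections \ref{Pf1}, \ref{Pf2} and \ref{Pf3}. Section \ref{Ex} treats the heat and wave equations, and Section \ref{Con} concludes. Auxiliary facts on linear systems are proved in the Appendix.

Signals take values in Hilbert spaces $\U$ and $\Y$ and are extended by zero to negative times. We write $\|f\|_J$ for the $L^2$ norm on an interval $J$, and $\|f\|_t=\|f\|_{[0,t]}$. The operator $P_t$ is multiplication by the indicator of $(-\infty,t)$. A function that is bounded and analytic on $\re s>k$ is identified with the causal time-invariant operator that it defines. The norm of this operator on $e^{kt}L^2$ is the supremum of the norm of the function on that half-plane \cite{Sta}. For $k=0$ these functions form $H^\infty$. We put $m(T)=1$ for $-\infty\le T\le0$. Finally, $f\asymp g$ means that $f/g$ lies between two positive constants, and $f\sim g$ means that $f/g\to1$.

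\section{Observer design}\label{Obs}

\begin{assumption}\label{As}
(a) $G=D^{-1}N\not\equiv0$, where $D,N\in H^\infty$, the inverse $D^{-1}$ is bounded and analytic on $\re s>\alpha/2$ for some $\alpha>0$, and
\begin{equation}\label{bez0}
DB_0+NA_0=I\quad\mbox{for some }A_0,B_0\in H^\infty .
\end{equation}
(b) The signals and $b$ may be complex or real. In the real case the functions in (a) are real, and $\|G(k)\|\ge c\mu(k)$ for some $c>0$ and all $k\ge\alpha$.
\end{assumption}

For a nonzero well-posed plant with finitely many inputs and outputs, (a) holds as soon as some linear time-invariant controller stabilizes the plant with $b=1$ \cite{Smi}. Neither passivity nor a minimum phase property is required. The number $\alpha$ can always be enlarged. We multiply $D$ and $N$ by a common positive constant so that $\|[D\ \ N]\|_\infty\le1$.

The observer consists of the two stable filters
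\begin{equation}\label{filters}
z=Dy,\qquad \phi=Nu .
\end{equation}
Neither contains $b$ or an estimate of it. By \eqref{plant},
\begin{equation}\label{reg}
z=b\phi+\xi,\qquad \xi=Nd_1+Dd_2,\qquad\|\xi\|_t\le\|d\|_t .
\end{equation}
The controller records three continuous nondecreasing functions,
\[
W(t)=\|y\|_t,\qquad Z(t)=\|z\|_t,\qquad S(t)=\|\phi\|_t ,
\]
which satisfy $Z\le W$. When $Z(t)>0$, we estimate $1/b$ by the least squares regression of $\phi$ on $z$:
\begin{equation}\label{zeta}
\zeta(t)=\frac1{Z(t)^2}\int_0^t\langle\phi(\theta),z(\theta)\rangle\,d\theta .
\end{equation}
The inner product is linear in its first argument. The Cauchy--Schwarz inequality and \eqref{reg} give
\begin{equation}\label{zetaest}
|\zeta(t)|\le\frac{S(t)}{Z(t)},\qquad|b\zeta(t)-1|\le\frac{\|d\|_t}{Z(t)} .
\end{equation}
The second bound is the reason for estimating the reciprocal: it controls the relative error in the same way for every $b\ne0$.

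We also need a stabilizer for the case $b=1$. The next lemma, proved in the Appendix, provides one that creates no algebraic loop, whatever the values of $b$ and $\zeta$.

\begin{lemma}\label{LmNom}
Under Assumption \ref{As} there are causal linear operators $A$, $B$ and a constant $M\ge2$, with $\|A\|,\|B\|\le M$ on $L^2(0,\infty)$, such that the following holds. For every $y\in L^2_{\rm loc}$ the equations
\begin{equation}\label{nom}
f=Dy-Nu_0,\qquad u_0=-Af
\end{equation}
have a unique solution. For each integer $n\ge0$, the restriction of $u_0$ to $[0,n+1]$ depends only on the restriction of $y$ to $[0,n]$. Moreover, $y=Bf$.
\end{lemma}

\section{Observer-based stabilizer}\label{Stab}

Since $N\not\equiv0$, we can fix $h>0$ and a pulse $\psi\in L^2(0,h;\U)$ with $\|N\psi\|_h=3$. Put $L=e^{4\alpha h}$.

The main tuning parameter is the probing rate $k\ge2\alpha$. By the Phragm\'en--Lindel\"of principle, $\mu(k)$ is the supremum of $\|G(s)\|$ on the line $\re s=k$. As $D^{-1}$ is bounded there, we can choose a point $s_k$ on this line and a unit vector $v$ such that
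\begin{equation}\label{sv}
\|N(s_k)v\|\ge c_0\,\mu(k),
\end{equation}
with $c_0>0$ independent of $k$. In the real case, Assumption \ref{As}(b) lets us take $s_k=k$ and $v$ real. The probing signal is
\[
\chi(t)=\sqrt{2k}\,e^{s_kt}v,\quad t\in\R,\qquad\mbox{so that}\quad\|P_t\chi\|_{\R}=e^{kt}.
\]
Two further parameters $\eta$ and $\delta$ are subject to
\begin{equation}\label{par}
0<\eta\le\eta_0,\qquad\max\{e^{-kh},\|NP_0\chi\|_{\R}\}\le\delta\le1,
\end{equation}
where $\eta_0$ is the plant constant of Lemma \ref{LmOL}. The choice $\delta=1$ is always allowed. Smaller values are used only for the exact constant in Theorem \ref{Th3}.

The controller applies $u=0$ until the first integer time $t_1$ with $W(t_1)>0$. Then $Z(t_1)>0$, because $D$ has a causal inverse. Put $\sigma_0=t_1$ and $a_1=W(t_1)$. For $j=1,2,\dots$, cycle $j$ starts at $t_j$ and has three phases.

\medskip\noindent
\emph{Ramp.} Apply $u(t)=a_j\chi(t-t_j)$ until the first time $\sigma_j\ge t_j$ at which
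\begin{equation}\label{stop}
Z(\sigma_j)\ge\max\{LZ(\sigma_{j-1}),\ \eta W(\sigma_j)\}.
\end{equation}
The case $\sigma_j=t_j$ is allowed. On $[t_j,\sigma_j]$ we write $a(t)=a_je^{k(t-t_j)}$.

\medskip\noindent
\emph{Pulse.} Apply $u(t)=p_j\psi(t-\sigma_j)$ until $\tau_j=\sigma_j+h$, where
\begin{equation}\label{pj}
p_j=2a_j+\delta a(\sigma_j)+\frac{S(\sigma_j)W(\sigma_j)}{Z(\sigma_j)} .
\end{equation}

\noindent
\emph{Feedback.} If $Z(\tau_j)<W(\sigma_j)$, skip this phase and put $t_{j+1}=\tau_j$. Otherwise start \eqref{nom} from rest, with time origin $\tau_j$ and input $y-P_{\tau_j}y$, and apply
\begin{equation}\label{fb}
u(t)=\zeta(\tau_j)u_0(t)
\end{equation}
until the first time $t_{j+1}$ at which
\begin{equation}\label{budget}
\|f\|_{[\tau_j,t_{j+1}]}=2(3+\|\psi\|_h)W(\tau_j).
\end{equation}

\noindent
In either case the next cycle starts with the amplitude
\begin{equation}\label{aj}
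a_{j+1}=p_j+\|u\|_{[\sigma_j,t_{j+1}]}+W(t_{j+1}).
\end{equation}
A phase whose stopping condition is never met lasts forever. We denote by $\Cc_k$ this controller with $\delta=1$ and $\eta=\min\{\eta_0,\mu(k)\}$. It uses no information about $b$.

\begin{theorem}\label{Th1}
Let Assumption \ref{As} hold and let $k\ge2\alpha$. For every $b\ne0$ and $d\in L^2_{\rm loc}$, the plant \eqref{plant} with the controller $\Cc_k$ has a unique solution on $[0,\infty)$, and
\begin{equation}\label{upper}
\|(bu,y)\|_T\le C\left[\frac1{\mu(k)}+m\Big(\frac1k\log\frac1{|b|}\Big)\right]^{k/(k-\alpha)}\|d\|_T,\qquad T\ge0 .
\end{equation}
The constant $C$ depends only on the data in Assumption \ref{As}, on $(h,\psi)$ and on an upper bound for $|b|$. In particular, it is independent of $k$.
\end{theorem}

\begin{remark}
A fast ramp leaves behind a large input whose effect has not yet been seen. The pulse raises $S$ to the size of this effect within a fixed time. The test $Z(\tau_j)\ge W(\sigma_j)$ allows feedback only when $W$ is comparable to $Z$. Because of these two steps, the overshoot of one ramp is not amplified again during a later one.
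\end{remark}

\begin{remark}
Write \eqref{upper} as $\|(bu,y)\|_T\le\gamma\|d\|_T$. If $d$ also contains a modelling error, so that $\|d\|_T\le E_0+\eps\|(bu,y)\|_T$ with $\eps\gamma<1$, then every solution satisfies $\|(bu,y)\|_T\le\gamma E_0/(1-\eps\gamma)$. The margin $1/\gamma$ does not depend on the size of the signals.
\end{remark}

Theorem \ref{Th1} yields decay of the state. Let $G$ be the transfer function of a well-posed linear system with state $x$, input $\bar u$ and output $\bar y$. In closed loop, $\bar u=bu+d_1$ and $y=\bar y+d_2$. For a signal $f$ write $f^\omega(t)=e^{\omega t}f(t)$.

\begin{corollary}\label{CoISS}
Let $\omega>0$ and let $G(\cdot-\omega)$ satisfy Assumption \ref{As}. Suppose that the system is stabilizable and detectable at the rate $\omega$, in the following sense: every initial state $x_0$ admits an input with $\|(\bar u^\omega,\bar y^\omega)\|_{[0,\infty)}\le C\|x_0\|$, and every trajectory satisfies $e^{\omega t}\|x(t)\|\le C(\|x_0\|+\|(\bar u^\omega,\bar y^\omega)\|_t)$. Then there is one controller such that, for every $b\neq0$, there is a constant $C_b$ with
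\begin{equation}\label{ISS}
\|x(t)\|\le C_b\left[e^{-\omega t}\|x_0\|+\Big(\int_0^te^{-2\omega(t-\theta)}\|d(\theta)\|^2d\theta\Big)^{1/2}\right]
\end{equation}
for all $x_0$, $d$ and $t\ge0$.
\end{corollary}

\section{Optimal disturbance gain}\label{Opt}

The next theorem shows that both terms in \eqref{upper} are forced. Let $\Phi(K)$ denote the right-hand side of \eqref{law}.

\begin{theorem}\label{Th2}
Under Assumption \ref{As} there are constants $c,C>0$, depending only on the data in that assumption, with the following properties.

{\rm(i)} Let $\Cc$ be any controller, $k\ge2\alpha$ and $0<\eps<1$. If $\gamma_1(\Cc)<(1-\eps)/\mu(k)$, then
\begin{equation}\label{lower}
\gamma_b(\Cc)\ge c\,\eps\, m\Big(\frac1k\log\frac1{|b|}\Big)\qquad\mbox{for all }b\ne0 .
\end{equation}

{\rm(ii)} For every $K\ge1$,
\[
c\,\Phi(K)\le\inf_{\Cc}\max\{\gamma_1(\Cc),\gamma_{1/K}(\Cc)\}\le\Gamma(K)\le C\,\Phi(K).
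\]
The upper bound is attained by one of the controllers $\Cc_k$, with $\beta=0$ in \eqref{gain}.
\end{theorem}

The function $\Phi$ is bounded exactly when $m$ is bounded or $\mu$ is bounded away from zero. This identifies the plants for which the range of $b$ does not matter.

\begin{corollary}\label{CoB}
Under Assumption \ref{As}, $\sup_K\Gamma(K)<\infty$ if and only if $G\in H^\infty$ or $\lim_{k\to\infty}\mu(k)>0$.
\end{corollary}

For plants of finite, possibly fractional, relative degree $r$, we can also find the leading constant.

\begin{theorem}\label{Th3}
Let $\U$ and $\Y$ be finite-dimensional, real or complex. Let $G$ be the sum of an $H^\infty$ function and a strictly proper rational function, and suppose that the largest real part $\lambda$ of a pole of $G$ is positive. Suppose also that, for some $r,g>0$,
\begin{equation}\label{reldeg}
|s|^r\|G(s)\|\to g\qquad\mbox{as }|s|\to\infty,\ \re s>0 .
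\end{equation}
Then
\begin{equation}\label{exact}
\Gamma(K)\sim\frac1g\left(\frac{\lambda\log K}{r\log\log K}\right)^{r}\qquad\mbox{as }K\to\infty .
\end{equation}
The same asymptotics holds if $b$ is known to belong to $\{1,1/K\}$.
\end{theorem}

For $\dot x=\lambda x+bu+d_1$, $y=x+d_2$, this gives $\Gamma(K)\sim\lambda\log K/\log\log K$.

\begin{remark}
Linear time-invariant controllers do far worse, even if the sign of $b$ is known. This follows from the conformal mapping argument of Tannenbaum \cite{Tan}. In Theorem \ref{Th3}, let the input be scalar and let $\lambda$ itself be a pole. Suppose that a well-posed transfer function $Q$, used as $u=Qy$, has gain at most $\gamma$ for all $b\in[1/K,1]$, where $K\ge5$. Put $H=-QG/(1-QG)$. Then $H\in H^\infty$, $H(\lambda)=1$ and $|H(s)|\le\gamma\|G(s)\|$. Since $(1-bQG)^{-1}=(1-H)/(1-(1-b)H)$ is bounded, $H$ omits $[K/(K-1),\infty)$. Hence $F=(K/(K-1)-H)^{1/2}$ maps the right half-plane into itself, and $F(\lambda)=(K-1)^{-1/2}$. At $k=\lambda\sqrt{K-1}/2$, the Schwarz--Pick lemma gives $|F(k)|\le1/2$, so $|H(k)|\ge3/4$. Thus $\gamma\ge cK^{r/2}$.
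\end{remark}

\section{Proof of Theorem \ref{Th1}}\label{Pf1}

We first check that the closed loop is well defined. In a ramp or a pulse, the input is fixed at the start of the phase. In a feedback phase it is fixed one unit interval at a time, by Lemma \ref{LmNom}. In each case \eqref{plant} determines $y$, and the stopping time is the first time at which a closed condition on continuous functions holds. By causality, changing the input after that time does not alter the past. Every cycle lasts at least $h$. So the solution exists and is unique on $[0,\infty)$. The same argument shows that the controller is a causal map on $L^2_{\rm loc}$.

The four lemmas below hold for all parameters satisfying \eqref{par}. Constants may depend on the plant and on $(h,\psi)$, but not on $k$, $\eta$, $\delta$, the cycle or the signals. We write $\mu=\mu(k)$, and we use the open-loop estimates \eqref{O1}--\eqref{O5} of the Appendix. If ramp $j$ has positive length, then \eqref{stop} and continuity give
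\begin{equation}\label{during}
Z(t)\le\max\{LZ(\sigma_{j-1}),\eta W(t)\},\qquad t\in[t_j,\sigma_j].
\end{equation}
Let $V(t)=\|NP_tu\|_{\R}$ be the total effect on $\phi$ of the input applied before $t$. Clearly $S\le V$.

\begin{lemma}\label{Lm1}
In every cycle,
\begin{equation}\label{book}
V(t_j)\le a_j,\qquad\delta\|u\|_{t_j}\le a_j,\qquad 2p_j\le S(\tau_j)\le V(\tau_j)\le(1+\|\psi\|_h)p_j .
\end{equation}
For $t\in[\sigma_j,t_{j+1}]$,
\begin{equation}\label{after}
\|u\|_{[\sigma_j,t]}\le Cp_j,\qquad W(t)\le C\big[W(\sigma_j)+Z(\min\{t,\tau_j\})\big].
\end{equation}
Moreover,
\begin{equation}\label{ajb}
W(t_j)\le a_j\le C[S(t_j)+W(t_j)].
\end{equation}
\end{lemma}

\begin{proof}
The first two inequalities in \eqref{book} are trivial for $j=1$. Suppose that they hold for $j$. The input of ramp $j$ is the difference of two translates of $P_0\chi$, multiplied by scalars of modulus $a(\sigma_j)$ and $a_j$. By \eqref{par} and \eqref{pj},
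\[
V(\sigma_j)\le a_j+\delta a(\sigma_j)+\delta a_j\le p_j,\qquad\delta\|u\|_{\sigma_j}\le a_j+\delta a(\sigma_j)\le p_j .
\]
In view of \eqref{aj} and $\|N\|\le1$, the two inequalities hold for $j+1$. Also $S(\tau_j)\ge3p_j-V(\sigma_j)$ and $V(\tau_j)\le V(\sigma_j)+\|\psi\|_hp_j$. This proves \eqref{book}.

During the pulse, the first bound in \eqref{after} is clear and the second is \eqref{O1}. If the feedback phase is entered, then $W(\sigma_j)\le Z(\tau_j)$, and so $W(\tau_j)\le CZ(\tau_j)$. Lemma \ref{LmNom} and \eqref{budget} give
\[
\|u_0\|_{[\tau_j,t]}+\|y\|_{[\tau_j,t]}\le2M\|f\|_{[\tau_j,t]}\le CZ(\tau_j).
\]
By \eqref{zetaest}, $\|u\|_{[\tau_j,t]}\le CS(\tau_j)\le Cp_j$. This proves \eqref{after}. Finally, \eqref{ajb} is trivial for $j=1$, and $W(t_{j+1})\le a_{j+1}\le Cp_j+W(t_{j+1})\le CS(t_{j+1})+W(t_{j+1})$.
\end{proof}

The next lemma is the central estimate. It says that interruptions do not slow down the search: the open-loop growth is that of a single ramp from the level $Z$ to the level $S$. It involves neither $b$ nor $d$.

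\begin{lemma}\label{Lm2}
For every $n$ and $t\in[t_n,\sigma_n]$,
\begin{equation}\label{key}
W(t)\le CZ(t)\,m\Big(\frac1k\log\frac{S(t)}{Z(t)}\Big),\qquad a_n+\mu\,a(t)\le C[S(t)+Z(t)].
\end{equation}
\end{lemma}

\begin{proof}
We divide the proof into three parts.

{\it (1) Size of the ramp.} Put $\chi_n=a_n\chi(\cdot-t_n)$. On $(-\infty,t]$ we have $u=\chi_n+P_{t_n}(u-\chi_n)$. The operator $N$ acts on the exponential $\chi_n$ as multiplication by $N(s_k)$. Hence
\begin{equation}\label{phiramp}
\phi=N(s_k)\chi_n+NP_{t_n}(u-\chi_n)\qquad\mbox{on }(-\infty,t].
\end{equation}
The last term has norm at most $V(t_n)+a_n\le2a_n$. By \eqref{sv} and \eqref{ajb},
\begin{equation}\label{aup}
a_n+\mu\,a(t)\le C[S(t)+W(t)].
\end{equation}
In the other direction, every ramp satisfies
\begin{equation}\label{alow}
Z(\theta)\le W(\theta)\le Ca(\theta),\qquad\theta\in[t_j,\sigma_j].
\end{equation}
For $\theta=t_j$ this is \eqref{ajb}. For $\theta>t_j$, \eqref{during} gives $Z\le La_j+\eta W$ on $[t_j,\theta]$. Then \eqref{O3} gives $W(\theta)\le Ce^{\alpha(\theta-t_j)}a_j\le Ca(\theta)$.

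{\it (2) The past of $Z$.} Let $i\le n$ be the smallest positive index such that none of the cycles $i,\dots,n-1$ has a feedback phase. Then
\begin{equation}\label{reset}
W(t_i)\le CZ(t_i).
\end{equation}
For $i=1$ this follows from \eqref{O1} and $W(t_1-1)=0$. For $i>1$, cycle $i-1$ passed the test $W(\sigma_{i-1})\le Z(\tau_{i-1})$, and \eqref{after} applies.

Put $\ell=\max\{0,k^{-1}\log(a(t)/Z(t))\}$. We claim that
\begin{equation}\label{past}
Z(\theta)\le CZ(t)e^{-\alpha(t-\ell-\theta)},\qquad\theta\in[t_i,t].
\end{equation}
First let $\theta$ lie in ramp $j$, where $i\le j\le n$, and put $x=\log(Z(t)/Z(\theta))\ge0$. The interval $[\theta,t]$ consists of ramps and of $n-j$ pulses. Across the pulse of cycle $l$ we have $a_{l+1}\ge\delta a(\sigma_l)\ge e^{-kh}a(\sigma_l)$. Therefore
\[
a(t)\ge a(\theta)e^{k[t-\theta-2h(n-j)]}.
\]
By \eqref{stop}, $Z(t)\ge L^{n-j-1}Z(\theta)$. Since $L=e^{4\alpha h}$, this means $2h(n-j)\le2h+x/(2\alpha)$. Using \eqref{alow} and $k\ge2\alpha$, we obtain
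\[
t-\theta\le2h(n-j)+\frac1k\log\frac{Ca(t)}{Z(\theta)}\le C+\ell+\frac x{2\alpha}+\frac xk\le C+\ell+\frac x\alpha ,
\]
which is \eqref{past}. If $\theta$ lies in the pulse of a cycle $j<n$, apply this bound at $t_{j+1}\in[\theta,\theta+h]$ and use the monotonicity of $Z$.

{\it (3) Conclusion.} Let $t'=\max\{t_i,t-\ell\}$. Then $W(t')\le CZ(t)$. If $t'=t_i$, this is \eqref{reset}. Otherwise it follows from \eqref{O2} on $[t_i,t']$, together with \eqref{reset} and \eqref{past}. Now \eqref{O1} on $[t',t]$ gives $W(t)\le Cm(\ell)Z(t)$. By \eqref{aup} and \eqref{O5}, $\ell\le C+k^{-1}\log(\max\{S,W\}/Z)$, with all functions evaluated at $t$. Hence, by \eqref{O4},
\[
\frac WZ\le C\,m\Big(\frac1k\log\frac{\max\{S,W\}}Z\Big)\le C\Big(\frac{\max\{S,W\}}Z\Big)^{1/2}.
\]
If $W\le S$, the first inequality is the first assertion of \eqref{key}. If $W>S$, the two inequalities together give $W\le CZ$, and the assertion holds again. In both cases $W\le C(S+Z)$, so \eqref{aup} gives the second assertion.
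\end{proof}

From now on we fix $T\ge0$ and put $E=\|d\|_T$. By \eqref{reg},
\begin{equation}\label{ZS}
\big|Z(t)-|b|S(t)\big|\le E,\qquad t\le T.
\end{equation}
The end of a cycle proves that the disturbance has been large.

\begin{lemma}\label{Lm3}
If $j\ge0$ and $t_{j+1}\le T$, then $Z(\sigma_j)\le2ME$.
\end{lemma}

\begin{proof}
For $j=0$ this follows from \eqref{ZS}, since $S(t_1)=0$. Let $j\ge1$, and suppose that $Z(\sigma_j)>2ME$. Then $E<Z(\sigma_j)/4\le W(\sigma_j)/4$. By \eqref{ZS}, $|b|S(\sigma_j)\ge\frac34Z(\sigma_j)$, so \eqref{pj} gives $|b|p_j\ge\frac34W(\sigma_j)$. By \eqref{book},
\[
Z(\tau_j)\ge2|b|p_j-E\ge W(\sigma_j).
\]
Thus the feedback phase is entered, and $|b\zeta(\tau_j)-1|\le1/(2M)$ by \eqref{zetaest}. During this phase, \eqref{reg}, \eqref{nom} and \eqref{fb} give
\[
f=\xi-DP_{\tau_j}y+bNP_{\tau_j}u+(b\zeta(\tau_j)-1)Nu_0 .
\]
On $[\tau_j,t_{j+1}]$ the norm of the last term is at most half that of $f$. By \eqref{book} and \eqref{ZS},
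\[
|b|V(\tau_j)\le\tfrac12(1+\|\psi\|_h)|b|S(\tau_j)\le(1+\|\psi\|_h)W(\tau_j).
\]
Therefore
\[
\|f\|_{[\tau_j,t_{j+1}]}\le2\big[E+W(\tau_j)+|b|V(\tau_j)\big]<2(3+\|\psi\|_h)W(\tau_j),
\]
which contradicts \eqref{budget}.
\end{proof}

In the rest of this section, constants may also depend on an upper bound for $|b|$. Put
\begin{equation}\label{Lam}
m_b=m\Big(\frac1k\log\frac1{|b|}\Big),\qquad\Lambda=m_b+\frac\delta\mu+\frac1\eta .
\end{equation}

\begin{lemma}\label{Lm4}
For $t\le T$ in $[t_j,\sigma_j]$,
\begin{equation}\label{R}
W(t)\le Cm_b[Z(t)+E],\qquad|b|a_j+\mu|b|a(t)\le C[Z(t)+E].
\end{equation}
For $t\le T$ in $[\sigma_j,t_{j+1}]$,
\begin{equation}\label{PF}
|b|\,\|u\|_{[\sigma_j,t]}+W(t)\le C\big[W(\sigma_j)+\delta|b|a(\sigma_j)+E/\eta\big].
\end{equation}
If $t_n\le T$, then
\begin{equation}\label{start}
W(t_n)+|b|a_n\le C\Lambda E .
\end{equation}
If $T<t_1$, then $u=0$ on $[0,T]$ and $W(T)\le CE$.
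\end{lemma}

\begin{proof}
Insert $S\le(Z+E)/|b|$ into \eqref{key}. By \eqref{O4},
\[
W\le CZ\Big(\frac{Z+E}Z\Big)^{\alpha/k}m_b\le Cm_b(Z+E),
\]
and \eqref{R} follows. Next, \eqref{ZS} and \eqref{stop} give $|b|SW/Z\le W+E/\eta$ at the time $\sigma_j$. By \eqref{pj}, \eqref{R} and $Z\le W$, the number $|b|p_j$ is therefore bounded by the right-hand side of \eqref{PF}. Since $Z(\min\{t,\tau_j\})\le E+C|b|p_j$, the bounds \eqref{after} yield \eqref{PF}.

Let $t_n\le T$. If $n\ge2$, Lemma \ref{Lm3} and \eqref{R} give $W(\sigma_{n-1})\le Cm_bE$ and $|b|a(\sigma_{n-1})\le CE/\mu$. Then $W(t_n)\le C\Lambda E$ by \eqref{PF}. If $n=1$, then $W(t_1)\le CZ(t_1)\le CE$. In both cases \eqref{R} at $t=t_n$ gives the bound for $|b|a_n$. If $T<t_1$, then $W(\lfloor T\rfloor)=0$ and $Z(T)\le E$, so \eqref{O1} applies.
\end{proof}

{\it Proof of Theorem \ref{Th1}.}
For $\Cc_k$ we have $\delta=1$, $\eta\le\mu$ and $\Lambda\asymp m_b+1/\mu$. By Lemma \ref{Lm4} we may assume that $t_n\le T<t_{n+1}$ for some $n$. Then $E\ge Z(t_1)>0$. Put $t=\min\{T,\sigma_n\}$. It suffices to prove
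\begin{equation}\label{goal}
W(t)+|b|a(t)\le C\Lambda^{k/(k-\alpha)}E .
\end{equation}
Indeed, $\|u\|_t\le a_n+a(t)\le2a(t)$ by \eqref{book}, and \eqref{PF} covers the interval $[t,T]$.

If $t=t_n$, then \eqref{goal} follows from \eqref{start}. Let $t>t_n$. By \eqref{during} and Lemma \ref{Lm3},
\begin{equation}\label{Zlast}
Z\le\max\{2MLE,\eta W\}\qquad\mbox{on }[t_n,t].
\end{equation}
Together with \eqref{R} and $\eta\le\mu$, this gives
\begin{equation}\label{alast}
|b|a(t)\le C[E/\mu+W(t)].
\end{equation}
So only $W(t)$ has to be estimated. If $Z(t)<4MLE$, then $W(t)\le Cm_bE$ by \eqref{R}.

Otherwise, let $t^*$ be the first time in $[t_n,t]$ at which $Z\ge4MLE$, and put $\Delta=t-t^*$. We have $W(t^*)\le C\Lambda E$, by \eqref{start} if $t^*=t_n$ and by \eqref{R} if $t^*>t_n$. On $[t^*,t]$, \eqref{Zlast} reduces to $Z\le\eta W$. Hence \eqref{O3} gives
\begin{equation}\label{Wlast}
W(t)\le Ce^{\alpha\Delta}\Lambda E .
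\end{equation}
By \eqref{ZS} and \eqref{book}, $E\le|b|S(t^*)\le|b|[a_n+a(t^*)]\le2|b|a(t^*)$. Combining this with \eqref{alast} and \eqref{Wlast}, we get
\[
e^{k\Delta}=\frac{a(t)}{a(t^*)}\le\frac{2|b|a(t)}E\le Ce^{\alpha\Delta}\Lambda .
\]
Thus $e^{\alpha\Delta}\le(C\Lambda)^{\alpha/(k-\alpha)}$, where $\alpha/(k-\alpha)\le1$. Now \eqref{Wlast} and \eqref{alast} yield \eqref{goal}. \hfill$\Box$

\medskip
{\it Proof of Corollary \ref{CoISS}.}
Multiply the state and all signals by $e^{\omega t}$. The transfer function becomes $G_\omega=G(\cdot-\omega)$. Apply $u^\omega=\Cc_k(y^\omega)$, where $\Cc_k$ is designed for $G_\omega$. Let $(u_*,y_*)$ be a weighted input-output pair from $x_0$ with norm at most $C\|x_0\|$. The weighted free response is $y_*-G_\omega u_*$, so
\[
y^\omega=G_\omega(bu^\omega+d_1^\omega-u_*)+d_2^\omega+y_* .
\]
Theorem \ref{Th1} gives $\|(bu^\omega,y^\omega)\|_t\le C_b(\|x_0\|+\|d^\omega\|_t)$. The detectability inequality then gives \eqref{ISS}. \hfill$\Box$

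\section{Proof of Theorem \ref{Th2}}\label{Pf2}

We first note that every controller satisfies
\begin{equation}\label{triv}
\gamma_b(\Cc)\ge1/m(1).
\end{equation}
Indeed, for any $y$, the pair $(u,y)$ with $u=\Cc(y)$ solves \eqref{plant} with $d=(0,y-bGu)$. Here $\|d\|_1\le m(1)\|(bu,y)\|_1$. Letting $\|y\|_1\to\infty$ in \eqref{gain} gives \eqref{triv}.

\medskip
{\it Proof of (i).} We exhibit one trajectory that both coefficients can explain. Write $\mu=\mu(k)$. Let \eqref{gain} hold with $(\gamma,\beta)$ for the coefficient $1$, where $\gamma\mu\le1-\eps$, and with $(\gamma',\beta')$ for the coefficient $b$. Take $T>0$ and $f\in L^2(0,T;\U)$ with $\|f\|_T=1$. For $R>0$ put
\[
y=RGf,\qquad u=\Cc(y).
\]
This pair solves the closed loop with coefficient $1$ and $d=(Rf,-Gu)$. Therefore
\begin{equation}\label{sc1}
\|u\|_t\le\gamma R+\beta+\gamma\|Gu\|_t,\qquad0\le t\le T .
\end{equation}
Consider the weighted norm
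\[
|u|_k^2=\int_0^Te^{-2kt}\|u(t)\|^2dt=e^{-2kT}\|u\|_T^2+2k\int_0^Te^{-2kt}\|u\|_t^2\,dt .
\]
The right-hand side is the mean of $\|u\|_t^2$ for a probability measure on $[0,T]$. Also $|Gu|_k\le\mu|u|_k$. So Minkowski's inequality and \eqref{sc1} give $|u|_k\le\gamma R+\beta+(1-\eps)|u|_k$, and hence
\begin{equation}\label{speed}
\|u\|_T\le e^{kT}|u|_k\le\eps^{-1}e^{kT}(R/\mu+\beta).
\end{equation}

The same pair solves the closed loop with coefficient $b$ and $d=(Rf-bu,0)$. Thus
\[
R\|Gf\|_T\le\gamma'(R+|b|\,\|u\|_T)+\beta' .
\]
Insert \eqref{speed}, divide by $R$, let $R\to\infty$ and take the supremum over $f$. The result is
\[
m(T)-1\le\gamma'\Big(1+\frac{|b|e^{kT}}{\eps\mu}\Big).
\]
For $T=k^{-1}\log(\mu/|b|)$ this gives $m(T)\le1+2\gamma'/\eps$, which is trivially true if $T\le0$. By \eqref{triv}, $m(T)\le C\gamma'/\eps$. By \eqref{O5}, $k^{-1}\log(1/|b|)\le T+C$. Now \eqref{O4} yields \eqref{lower}.

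\medskip
{\it Proof of (ii).} Let $\gamma=\max\{\gamma_1(\Cc),\gamma_{1/K}(\Cc)\}$ be finite. If $1/\mu(k)\le2\gamma$ for all $k\ge2\alpha$, a large $k$ gives $\Phi(K)\le2\gamma+m(1)$. Otherwise, since $\mu$ is continuous and nonincreasing, there is $k\ge2\alpha$ with
\[
2\gamma<1/\mu(k)\le\max\{3\gamma,1/\mu(2\alpha)\}.
\]
For this $k$, part (i) with $\eps=1/2$ gives $m(k^{-1}\log K)\le C\gamma$. In both cases \eqref{triv} shows that $\Phi(K)\le C\gamma$.

For the upper bound, write $\Phi=\Phi(K)\ge1$ and choose $k\ge2\alpha$ for which the bracket in \eqref{law} is at most $2\Phi$. Put $k'=\max\{k,C_1^{-1}\log\Phi\}$, with $C_1$ from \eqref{O5}. If $k'>k$, then $1/\mu(k')\le\Phi$. So the bracket at $k'$ is at most $3\Phi$ in either case. Moreover,
\[
\Phi^{\alpha/(k'-\alpha)}\le\Phi^{2\alpha/k'}\le e^{2\alpha C_1}.
\]
By Theorem \ref{Th1}, the controller $\Cc_{k'}$ has gain at most $C\Phi$ for all $1/K\le|b|\le1$. \hfill$\Box$

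\section{Proof of Theorem \ref{Th3}}\label{Pf3}

By \eqref{reldeg}, $\mu(k)\sim\|G(k)\|\sim gk^{-r}$. Together with Lemma \ref{LmFac}, this shows that Assumption \ref{As} holds. After the normalization of Section \ref{Obs}, there is $\kappa>0$ such that
\begin{equation}\label{DN}
D(s)\to\kappa I,\qquad N(s)=D(s)G(s)\to0\qquad\mbox{as }|s|\to\infty,\ \re s>0 .
\end{equation}
The rational part of $G$ gives $\log m(T)\sim\lambda T$. Put
\[
k_*=\frac{\lambda\log K}{r\log\log K}.
\]
For a fixed $\vartheta>0$ let $k=\vartheta k_*$, $\mu=\mu(k)$ and $\bar m=m(k^{-1}\log K)$. Then $\log\bar m\sim(r/\vartheta)\log k$ as $K\to\infty$. Therefore
\begin{equation}\label{dich}
\mu\bar m\to\infty\ \mbox{ if }\vartheta<1,\qquad\mu\bar m\to0\ \mbox{ if }\vartheta>1 .
\end{equation}

{\it (1) Lower bound.} Take $\vartheta=1-\eps$. By Theorem \ref{Th2}(i), every controller satisfies
\[
\max\{\gamma_1(\Cc),\gamma_{1/K}(\Cc)\}\ge\min\{(1-\eps)/\mu,\ c\eps\bar m\}.
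\]
For large $K$ the minimum equals $(1-\eps)/\mu\sim(1-\eps)^{r+1}k_*^r/g$. Let $\eps\to0$.

\medskip
{\it (2) Choice of the controller.} Fix $\eps,\delta\in(0,1)$ and take $\vartheta=1+\eps$. Choose $h$ so that $L^2=1+\eps^2$. A pulse $\psi$ exists for this $h$. Otherwise $N$ would contain the delay $h$, that is, $e^{sh}N(s)\in H^\infty$, contrary to \eqref{reldeg}. Take $s_k=k$ and a unit vector $v$ with $\|G(k)v\|=\|G(k)\|$, so that
\begin{equation}\label{Nkv}
\|N(k)v\|\sim\kappa\mu .
\end{equation}
Finally, let $\eta=(\mu/\bar m)^{1/2}$. By \eqref{dich}, $\eta\bar m=\mu/\eta\to0$. By Lemma \ref{LmSm}, \eqref{par} holds for large $K$. For $1/K\le|b|\le1$, the quantity \eqref{Lam} satisfies
\begin{equation}\label{Lsmall}
\mu\Lambda\le\delta+o(1).
\end{equation}
Below, $C$ may depend on $\eps$ but not on $\delta$ or $K$. The terms $o(1)$ tend to zero as $K\to\infty$ for fixed $\eps$ and $\delta$, uniformly in $b$, $d$ and $T$.

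\medskip
{\it (3) Reduction to one ramp.} Fix $T$ and put $E=\|d\|_T$. By Lemma \ref{Lm4} we may assume that $t_n\le T<t_{n+1}$. Let $j\le n$ be the last index for which $t:=\min\{T,\sigma_j\}>t_j$, if there is one. On $[t_j,t]$, \eqref{during} and Lemma \ref{Lm3} give $Z\le2MLE+\eta W$. Insert this into \eqref{R}. Since $\eta\bar m\to0$, the term $C\bar m\eta W$ can be absorbed, and we obtain
\begin{equation}\label{one}
W(t)\le C\bar mE,\qquad\eta W(t)\le o(1)E,\qquad|b|a_j+\mu|b|a(t)\le CE .
\end{equation}

At the time $\min\{T,\sigma_n\}$ we have $W+\delta|b|a\le C\Lambda E$. This follows from \eqref{one} if $j=n$. In all other cases that time equals $t_n$, and \eqref{start} applies. By \eqref{pj} and \eqref{aj}, $\sum_{i<n}\|u\|_{[\sigma_i,t_{i+1}]}\le a_n$. Hence \eqref{start} and \eqref{PF} show that $y$, and the part of $bu$ outside the ramps, have norm at most $C\Lambda E$ on $[0,T]$. If the index $j$ does not exist, there is nothing else to estimate.

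By \eqref{book} and \eqref{one}, the ramps before cycle $j$ contribute at most $|b|\,\|u\|_{t_j}\le CE/\delta$. Put
\[
J=[\max\{t_j,t-k^{-1/2}\},\,t].
\]
The part of ramp $j$ before $J$ contributes at most $e^{-\sqrt k}|b|a(t)\le Ce^{-\sqrt k}E/\mu$. Both contributions are $o(1)E/\mu$.

\medskip
{\it (4) The end of the last ramp.} On $J$ we have $u=\chi_j$. By \eqref{phiramp} and \eqref{reg},
\[
\|N(k)v\|\,|b|\,\|u\|_J\le\|z\|_J+\|\xi\|_J+|b|\,\|NP_{t_j}(u-\chi_j)\|_J .
\]
Since $|b|\,\|P_{t_j}(u-\chi_j)\|_{\R}\le2|b|a_j/\delta\le CE/\delta$, Lemma \ref{LmSm} shows that the last term is $o(1)E$. Writing $\xi=\kappa d_2+(D-\kappa I)d_2+Nd_1$, the same lemma and \eqref{DN} give $\|\xi\|_J\le(\kappa+o(1))E$. By \eqref{during},
\[
\|z\|_J^2\le Z(t)^2-Z(\sigma_{j-1})^2\le\max\{\eps^2Z(\sigma_{j-1})^2,\ \eta^2W(t)^2\}.
\]
So $\|z\|_J\le(2M\eps+o(1))E$ by Lemma \ref{Lm3} and \eqref{one}. Collecting all terms, and using \eqref{Nkv} and \eqref{Lsmall}, we arrive at
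\[
\mu\,\|(bu,y)\|_T\le\big[1+2M\eps/\kappa+C\delta+o(1)\big]\|d\|_T .
\]
Consequently,
\[
\limsup_{K\to\infty}\frac{g\,\Gamma(K)}{k_*^r}\le(1+\eps)^r\big(1+2M\eps/\kappa+C\delta\big).
\]
The numbers $M$ and $\kappa$ do not depend on $\eps$. Let first $\delta\to0$ and then $\eps\to0$. \hfill$\Box$

\section{Heat and wave equations}\label{Ex}

Signals and $b$ are real in this section. The gain $\Gamma(K)$ refers to the zero initial state.

\begin{corollary}\label{CoHeat}
Consider \eqref{heat} with $q>0$, and suppose that one or both components of $y$ are measured.

{\rm(i)} For each $\omega>0$ there is one controller that gives \eqref{ISS}, with $x(t)=w(\cdot,t)\in L^2(0,1)$, for every $b\ne0$.

{\rm(ii)} If $w(1,t)$ is measured, then $\Gamma(K)\sim(2\lambda\log K/\log\log K)^{1/2}$ as $K\to\infty$.

{\rm(iii)} If only $w(0,t)$ is measured, then $\Gamma(K)\asymp(\log K)^{2/9}\exp\{(\lambda\log K)^{1/3}\}$ as $K\to\infty$.
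\end{corollary}

\begin{proof}
The system is well-posed, and its generator is self-adjoint with compact resolvent and simple eigenvalues. No eigenfunction vanishes at $0$ or at $1$, since the boundary condition would make its derivative vanish there too. For $\omega\ge0$, the finitely many modes with eigenvalue at least $-\omega$ are therefore controllable, and observable from either end. The remaining part decays at a rate greater than $\omega$. This gives the two inequalities assumed in Corollary \ref{CoISS}, and it shows that Lemma \ref{LmFac} applies to $G(\cdot-\omega)$.

The transfer functions to $w(0,t)$ and $w(1,t)$ are
\[
G_0(s)=\frac1{\sqrt s\sinh\sqrt s-q\cosh\sqrt s},\qquad G_1(s)=\Big(\cosh\sqrt s-\frac{q\sinh\sqrt s}{\sqrt s}\Big)G_0(s).
\]
As $|s|\to\infty$ in the right half-plane, $G_0(s)\sim2s^{-1/2}e^{-\sqrt s}$ and $G_1(s)\sim s^{-1/2}$. Since $\re\sqrt s\ge\sqrt{\re s}$, Assumption \ref{As}(b) holds for every shift $\omega$, once $\alpha$ is large. This proves (i). Part (ii) is Theorem \ref{Th3} with $r=1/2$ and $g=1$.

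In case (iii), $1/\mu(k)\asymp\sqrt k\,e^{\sqrt k}$. Also $m(T)\asymp e^{\lambda T}$, because $\lambda$ is a simple pole and the only pole with $\re s\ge0$. Put $R=(\lambda\log K)^{1/3}$ and $\sqrt k=R-\frac13\log R$. Then $\lambda k^{-1}\log K=R+\frac23\log R+o(1)$, so both terms in \eqref{law} have order $R^{2/3}e^R$. One term is nondecreasing in $k$ and the other is nonincreasing. Hence $\Phi(K)\asymp R^{2/3}e^R$, and Theorem \ref{Th2} applies.
\end{proof}

The second example has infinitely many unstable poles:
\begin{equation}\label{wave}
w_{tt}=w_{xx},\qquad w_x(0,t)=-qw_t(0,t),\qquad w_x(1,t)=bu(t)+d_1(t),\qquad q=\tanh\lambda,\quad\lambda>0 .
\end{equation}

\begin{corollary}
For \eqref{wave} with $y=w_t(1,\cdot)+d_2$ we have $\Gamma(K)\asymp1$. With $y=w_t(0,\cdot)+d_2$ we have $\Gamma(K)\asymp\exp\{(\lambda\log K)^{1/2}\}$.
\end{corollary}

\begin{proof}
The transfer functions are $\coth(s-\lambda)$ and $\cosh\lambda/\sinh(s-\lambda)$. Each is a quotient of coprime real polynomials in $e^{-s}$, with denominator $D=1-e^{-2(s-\lambda)}$. The polynomial B\'ezout identity gives \eqref{bez0}, and $\mu(k)=|G(k)|$ for $k>\lambda$. In the first case $\mu(k)\to1$, and we apply Corollary \ref{CoB} and \eqref{triv}. In the second case $1/\mu(k)\asymp e^k$. The impulse response has the weight $2e^{\lambda n}\cosh\lambda$ at each odd time $n$, so $m(T)\asymp e^{\lambda T}$. The two terms in \eqref{law} balance at $k=(\lambda\log K)^{1/2}$.
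\end{proof}

\section{Conclusions}\label{Con}

For the plants of Assumption \ref{As}, one adaptive output feedback has finite gain for every nonzero scalar control coefficient. The least worst-case gain over a range of coefficients is determined, up to constants, by the decay of the transfer function in the right half-plane and by the growth of the open loop. A single tuning parameter, the probing rate, suffices to attain it. For the heat system of Feng and Du the optimal gain is asymptotic to $(2\lambda\log K/\log\log K)^{1/2}$, whether or not the sign of $b$ is known.

The controller switches between phases and contains a model of the plant. We do not claim that $\zeta$ converges to $1/b$; by \eqref{zetaest}, its accuracy is limited by the ratio of disturbance to response. Randomized controllers, coefficients that vary in time, and several actuators with independent unknown coefficients are not covered. Finding the analogue of \eqref{law} in those settings remains open.

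\section{Appendix}

\begin{lemma}\label{LmOL}
Under Assumption \ref{As} there are constants $C,C_0,C_1\ge1$ such that the following holds. Let $y\in L^2_{\rm loc}$, $W(t)=\|y\|_t$, $Z(t)=\|Dy\|_t$ and $0\le\tau\le t$. Then
\begin{align}
W(t)&\le C\,m(t-\tau)[W(\tau)+Z(t)],\label{O1}\\
W(t)&\le C_0\Big[e^{\alpha(t-\tau)}W(\tau)+\sup_{\tau\le\theta\le t}e^{\alpha(t-\theta)}Z(\theta)\Big].\label{O2}
\end{align}
If $Z\le\rho+\eta W$ on $[\tau,t]$, with constants $\rho\ge0$ and $0\le\eta\le\eta_0:=1/(2C_0)$, then
\begin{equation}\label{O3}
W(t)\le2C_0e^{\alpha(t-\tau)}[W(\tau)+\rho].
\end{equation}
Moreover, $\mu$ is continuous on $[\alpha,\infty)$, and
\begin{align}
m(T+\theta)&\le Ce^{\alpha\theta}m(T),\qquad T\in\R,\ \theta\ge0,\label{O4}\\
1/\mu(k)&\le e^{C_1k},\qquad k\ge\alpha.\label{O5}
\end{align}
\end{lemma}

\begin{proof}
Let $n(T)$ be the norm of $D^{-1}$ on $L^2(0,T)$. The identities $G=D^{-1}N$ and $D^{-1}=B_0+GA_0$ give $m\le1+n\le Cm$. With $z=Dy$ we have
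\[
y-P_\tau y=D^{-1}(z-DP_\tau y),
\]
and $z-DP_\tau y$ vanishes before $\tau$. This gives \eqref{O1}. Since $D^{-1}$ is bounded on $e^{\alpha t/2}L^2$, it also gives
\[
W(t)^2\le Ce^{\alpha(t-\tau)}W(\tau)^2+C\int_\tau^te^{\alpha(t-\theta)}\|z(\theta)\|^2d\theta .
\]
After an integration by parts, the integral is at most
\[
Z(t)^2+\alpha\int_\tau^te^{\alpha(t-\theta)}Z(\theta)^2d\theta\le2\sup_{\tau\le\theta\le t}e^{2\alpha(t-\theta)}Z(\theta)^2 .
\]
This proves \eqref{O2}. For \eqref{O3}, let $X=\max_{\tau\le\theta\le t}e^{-\alpha(\theta-\tau)}W(\theta)$. Then \eqref{O2} gives $X\le C_0[W(\tau)+\rho+\eta X]$, and the last term can be absorbed.

For $T\ge0$, \eqref{O2} on $[T,T+\theta]$ gives $n(T+\theta)\le C_0e^{\alpha\theta}[n(T)+1]$, which implies \eqref{O4}. The case $T<0$ follows from the case $T=0$. Finally, $\mu>0$ because $G\not\equiv0$. By the three lines theorem, $\log\mu$ is convex on $(\alpha/2,\infty)$. It is therefore continuous and bounded below by an affine function, which gives \eqref{O5}.
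\end{proof}

{\it Proof of Lemma \ref{LmNom}.}
Put $\Pi_n=P_{n+1}-P_n$ and $F=\sum_{n\ge0}\Pi_nD^{-1}\Pi_n$. The operator $F$ is causal, and its norm on $L^2(0,\infty)$ is that of $D^{-1}$ on $L^2(0,1)$. Define
\[
H=I-DF,\qquad A=A_0H,\qquad B=F+B_0H .
\]
These operators are bounded and causal, and \eqref{bez0} gives $DB+NA=DF+H=I$. If $f$ vanishes on $[0,n]$, then $Ff=D^{-1}f$ on $[0,n+1]$, so $Hf$ and $Af$ vanish on $[0,n+1]$. Thus $P_{n+1}A=P_{n+1}AP_n$, and \eqref{nom} is solved uniquely, one unit interval at a time. Finally, $Dy=f-NAf=DBf$, and hence $y=Bf$. \hfill$\Box$

\begin{lemma}\label{LmFac}
Let $\U$ and $\Y$ be finite-dimensional, and let $G=G_u+G_s\not\equiv0$, with $G_u$ rational and strictly proper and $G_s\in H^\infty$. Then Assumption \ref{As}(a) holds with $D$ rational and $D(\infty)=I$. The factors can be chosen real if $G$ is real.
\end{lemma}

\begin{proof}
A minimal realization of $G_u$ gives a factorization $G_u=D^{-1}N_u$ with $D(\infty)=I$ and $DB_u+N_uA_u=I$, where all four functions are rational and stable \cite{ZDG}. Take $N=N_u+DG_s$, $A_0=A_u$ and $B_0=B_u-G_sA_u$.
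\end{proof}

\begin{lemma}\label{LmSm}
Let $F\in H^\infty$, and let $\|F(s)\|\to0$ as $|s|\to\infty$ in the right half-plane. Then the norm of $F$ from $L^2(\R)$ to $L^2(J)$ tends to zero with the length $|J|$ of the interval $J$. If $s_k=k$, then $\|FP_0\chi\|_{\R}\to0$ as $k\to\infty$, uniformly in the unit vector $v$.
\end{lemma}

\begin{proof}
Let $\eps_R$ be the essential supremum of $\|F(i\omega)\|$ over $|\omega|>R$, so that $\eps_R\to0$ as $R\to\infty$. A function with spectrum in $[-R,R]$ is bounded pointwise by $(R/\pi)^{1/2}$ times its $L^2$ norm. The Fourier transform of $P_0\chi$ has squared norm $2k/(k^2+\omega^2)\le2/k$. Splitting the frequencies at $R$, we obtain
\[
\|Ff\|_J\le\Big[\eps_R+\|F\|_\infty\sqrt{R|J|/\pi}\Big]\|f\|_{\R},\qquad\|FP_0\chi\|_{\R}^2\le\eps_R^2+\frac{2R}{\pi k}\|F\|_\infty^2 .
\]
Both assertions follow by taking $R$ large first.
\end{proof}

\end{document}
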